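\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newtheorem{notation}[definition]{Notation}

\newcommand{\e}{\epsilon}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Non-Adaptive Unitary Process Tomography from Forward Queries Cannot Be Split into Small Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning an unknown $d$-dimensional unitary gate to error $\e$ in diamond distance takes $\Theta(d^2/\e)$ queries, and it was recently shown that all of them can be made in parallel. The protocols behind this result use one probe state and one joint measurement for all of their queries. We prove that the work cannot be divided among small independent experiments. Consider a protocol whose experiments are fixed in advance, query the gate but not its inverse, and are combined only by classical post-processing. If it uses $O(d^2/\e)$ queries and $\e$ is below a sufficiently small constant, then a single one of its experiments makes $\Omega(d^2/\e)$ queries and reads out $\Omega(d^2)$ qubits. Both bounds are optimal. In particular, the lower bound on the quantum memory of such protocols, with intermediate outcomes counted as memory, rises from $\Omega(d)$ to $\Omega(d^2)$ qubits. This is within a factor $O(\log(1/\e))$ of the known upper bound. The proof rests on an entropy inequality for functions of a Hermitian matrix whose frequencies are positive semidefinite.
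\end{abstract}

\section{Introduction}

In \textit{unitary process tomography}, one is handed a black box that applies an unknown $U\in\mathrm U(d)$ and must produce a classical description of a unitary within diamond distance $\e$ of it. Haah, Kothari, O'Donnell and Tang showed that $\Theta(d^2/\e)$ queries are necessary and sufficient~\cite{HKOT}. Their protocol is a long series of small experiments. Each makes $O(1/\e)$ queries and measures one qudit, but its settings depend on the outcomes of earlier experiments.

Parallel protocols need no such feedback. The covariant protocol of Yang, Renner and Chiribella~\cite{yrc}, which builds on~\cite{Bisio}, uses $O(d^{2.5}/\e)$ parallel queries. Scully and Zhou reduced this to $O(d^2\log(d)/\e)$~\cite{SZ}, and He, Li and Yang independently reached the optimal $O(d^2/\e)$~\cite{HLY}. Each of these protocols is one very large experiment, with a single probe state and a single measurement spanning every query. It would be preferable to run a small experiment many times and combine the outcomes on a classical computer. The protocol of~\cite{HLSZY} has this form. It was at first claimed to be optimal, but its corrected bound is $O(d^{2.5}/\e)$, as explained in~\cite{SZ}. This leaves the question of whether any protocol of that form can be optimal.

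The closest earlier result is due to Zheng, Wang, Yu and Zhang~\cite{ZWYZ}, who study non-adaptive experiments on the query qudit and an ancillary memory. If these two registers hold $m$ qubits in total, they prove for large $d$ that $\Omega(\min\{\sqrt{d/m},\,1/\e\}\cdot d^2/\e)$ queries are needed. Optimality at small $\e$ therefore takes $\Omega(d)$ qubits. Their argument also shows that some experiment must make $\Omega(d/\e)$ queries. On the other side, they implement the protocol of~\cite{HLY} with $O(d^2\log(2+1/\e))$ qubits, and they ask for the true memory requirement. Their lower bounds leave room for a natural possibility: about $d$ independent experiments, each learning one column of $U$. With controlled access to both $U$ and $U^\dagger$, this does work up to logarithmic factors~\cite{vACGN} (see also \cite[Section 1.3]{HKOT}).

In this work, we rule out that possibility for forward queries, along with every other way of dividing the task into small pieces.

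\begin{definition}[Experiments and non-adaptive protocols]\label{def:protocol}
An \textit{experiment} of \textit{length} $k$ and \textit{readout} $m$ is a finite-dimensional quantum circuit that calls $U$ or controlled-$U$ a total of $k$ times and then applies a POVM to a register of dimension $2^m$. Only the outcome of this POVM is reported. The calls may be arranged in any way, and ancillas and internal measurement and feedback are unrestricted. Calls to $U^\dagger$ or $\overline U$ are not available.

A \textit{non-adaptive protocol} runs a list of experiments independently and computes an estimate $\widehat U$ from their outcomes. The list is chosen beforehand, possibly at random, and its total length is at most $n$. The protocol \textit{has error $\e$} if, for every $U$, the channels of $U$ and $\widehat U$ are within diamond distance $\e$ with probability at least $2/3$.
\end{definition}

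For example, a parallel protocol whose probe and measurement both factor over the same groups of queries is a non-adaptive protocol with one experiment per group.

\begin{theorem}[Cost of splitting]\label{thm:main}
There are universal constants $c,\e_0\in(0,1)$ such that the following holds for $d\ge2$, $0<\e\le\e_0$ and $x\in[\e,1]$. Suppose a non-adaptive protocol has error $\e$, and each of its experiments has length at most $xd^2/\e$ or readout at most $x^{15/14}d^2$. Then
\begin{equation}
n\ \ge\ c\,x^{-1/14}\,\frac{d^2}{\e}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
There is a universal $c'>0$ such that every non-adaptive protocol with $d\ge2$ and error $\e\le\e_0$ satisfies the following.
\begin{enumerate}
\item If $n\le Ad^2/\e$ with $A\ge1$ and $\e\le c'A^{-14}$, then some experiment has both length at least $c'A^{-14}d^2/\e$ and readout at least $c'A^{-15}d^2$.
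\item If the protocol consists of $R$ experiments of equal length, then $n\ge c'\min\{R^{1/15},\e^{-1/14}\}\,d^2/\e$.
\item If every readout is at most $m\in[1,d^2]$, then $n\ge c'\min\{(d^2/m)^{1/15},\e^{-1/14}\}\,d^2/\e$.
\end{enumerate}
\end{corollary}

For constant $A$, the length bound in part 1 is optimal, since no experiment is longer than the whole protocol. The readout bound is also optimal, as we show in Proposition~\ref{prop:upper}. Part 2 shows that no choice of subroutine can make a scheme of equal independent repetitions optimal once $R$ and $1/\e$ both grow.

In the model of~\cite{ZWYZ}, intermediate outcomes are discarded or stored in the two registers, so an experiment with $a$ ancillary qubits has readout at most $a+\log_2d$. Part 1 then shows that $\Omega(d^2)$ ancillary qubits are necessary for $O(d^2/\e)$ queries, for large $d$ and small $\e$. This answers their question up to a factor $O(\log(1/\e))$, and up to a constant for each sufficiently small fixed $\e$.

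In summary, without feedback or inverse queries, the size of the single experiment in~\cite{HLY} cannot be reduced by more than a constant factor while keeping optimal query complexity. If the logarithmic overhead of~\cite{SZ} is allowed and $\e$ is at most a suitable inverse power of $\log d$, the possible saving is only polylogarithmic in $d$.

\section{Preliminaries}

\subsection{Unitaries and diamond distance}

\begin{notation}
We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. The operator norm is $\|\cdot\|_\op$. For any vector, matrix or array, $|\cdot|$ is the Euclidean norm of its entries. We abbreviate the diamond norm of the difference between the channels of $U$ and $U'$ by $d_\diamond(U,U')\in[0,2]$.
\end{notation}

\begin{fact}[{\cite[Proposition 1.6]{HKOT}}]\label{fact:diamond}
For unitaries $U,U'$,
\[
\tfrac12d_\diamond(U,U')\le\min_{\theta\in\mathbb R}\|U-e^{i\theta}U'\|_\op\le d_\diamond(U,U').
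\]
Moreover, $U'$ equals $Ue^{iH}$ up to a phase for some Hermitian $H$ with $\|H\|_\op\le\frac\pi2d_\diamond(U,U')$.
\end{fact}

\subsection{Gaussian noise}

\begin{notation}
$\bbH$ is the real Euclidean space of Hermitian $d\times d$ matrices, with inner product $\tr(HH')$. The symbol $G$ denotes a standard Gaussian vector in $\bbH$. If $H$ has density $p$ and is independent of $G$, then $p_t$ is the density of $H+\sqrt t\,G$. We set
\[
\cI(p,t)=I(G\,;\,H+\sqrt t\,G),\qquad J(p)=4\int|\nabla\sqrt p|^2=\int p\,|\nabla\log p|^2,
\]
where $I(\cdot\,;\cdot)$ is mutual information in nats. When the differential entropies are finite, $\cI(p,t)=h(p_t)-h(p)$.
\end{notation}

\begin{fact}\label{fact:gauss}
For $r\ge1$, $(\bbE\|G\|_\op^r)^{1/r}\lesssim\sqrt d+\sqrt r$ \cite[Section 4.4]{Vershynin}. Also $\cI(p,t)\le\frac t2J(p)$. The latter is the Gaussian logarithmic Sobolev inequality~\cite{Gross}, applied to $G\mapsto p(V-\sqrt t\,G)$ and integrated over $V$.
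\end{fact}

\subsection{Positive frequencies}

\begin{definition}[Positive bandwidth]
A function on $\bbH$ with values in a Hilbert space has \textit{positive bandwidth $K$} if its Fourier transform, taken with respect to the characters $H\mapsto e^{i\tr(\xi H)}$, is supported in
\[
\Sigma_K=\{\xi\in\bbH:\ \xi\succeq0,\ \tr\xi\le K\}.
\]
\end{definition}

The next lemma is the only place where we use the restriction to forward queries. Its support statement is familiar from the Weyl functional calculus~\cite{Anderson}.

\begin{lemma}\label{lem:frequency}
Consider independent experiments of total length at most $k$. With respect to a measure that does not depend on $U$, their joint outcome $y$ has a density $|a_y(U)|^2$, where the vector-valued function $H\mapsto a_y(e^{iH})$ is bounded and has positive bandwidth $k$.
\end{lemma}
\begin{proof}
Purify the circuits. Their joint final state is a vector of polynomials of degree at most $k$ in the entries of $U$, with no complex conjugates. Write the POVM as $\Pi_y\,\mathrm d\nu(y)$, where $\nu$ is its trace, and let $a_y(U)$ be $\Pi_y^{1/2}$ applied to the final state.

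For $H,Y\in\bbH$ we have $\|e^{i(H+iY)}\|_\op\le e^{\lambda_{\max}(-Y)}$ by the Lie product formula. Hence $a_y(e^{iH})$ extends to an entire function with
\[
|a_y(e^{i(H+iY)})|\le C_y\,e^{k\max\{0,\lambda_{\max}(-Y)\}}=C_y\max_{\xi\in\Sigma_k}e^{-\tr(\xi Y)}.
\]
By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hormander}, an entire function with this growth has Fourier support in the compact convex set $\Sigma_k$.
\end{proof}

\section{Results}

\subsection{The hard distribution}

We take $U=e^{iH}$ for a random $H$ whose operator norm is of constant order. After all experiments have finished, we reveal a noisy copy $V$ of $H$, accurate to a large multiple of $\e$. To succeed, the protocol must still supply $\Omega(d^2)$ nats of information. Revealing a nearby center only after the measurements, and then combining Fano's inequality with Holevo's bound, is also the outline of~\cite{ZWYZ}. Our new ingredient is the bound on what one experiment can supply. To use it, we need a prior with positive bandwidth.

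\begin{lemma}[Prior]\label{lem:prior}
There is a Schwartz function $\chi:\bbH\to\mathbb C$ of positive bandwidth $O(d^2)$ such that $|\chi|^2$ is a probability density, under which $\|H\|_\op\le1/20$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Choose a universal $C_0$ with $\Pr(\|G\|_\op>C_0\sqrt d)\le10^{-4}$, and put $\sigma=1/(20C_0\sqrt d)$ and $\kappa=10C_0^2$. Let $\chi_0$ be the square root of the density of $\sigma G$. The squared modulus of its unitary Fourier transform is the density of $G/(2\sigma)$, which has mass at most $10^{-4}$ outside $\{\|\xi\|_\op\le\kappa d\}$.

Multiply the Fourier transform by a smooth $[0,1]$-valued function that equals $1$ on this set and vanishes when $\|\xi\|_\op\ge2\kappa d$, and normalize. This moves $\chi_0$ by at most $0.02$ in $L^2$. The result therefore has $L^2$ norm at most $0.03$ on $\{\|H\|_\op>1/20\}$. Finally, multiply by $e^{2i\kappa d\tr H}$. This moves the frequencies into $\{0\preceq\xi\preceq4\kappa d\,I\}\subset\Sigma_{4\kappa d^2}$.
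\end{proof}

\begin{definition}[Hard distribution]
Draw $H$ from $|\chi|^2$ and set $U=e^{iH}$. Let $V=H+\sqrt t\,G$, where $G$ is independent of everything else, $t=C_1^2\e^2/d$, and $C_1$ is a large universal constant.
\end{definition}

\begin{lemma}[Information needed]\label{lem:fano}
Let $\e\le1/20$ and let $Y$ be the list of outcomes. If $d_\diamond(U,\widehat U)\le\e$ with probability at least $2/3$ under the hard distribution, then $I(G;Y,V)\ge2d^2$.
\end{lemma}
\begin{proof}
Let $\widehat H$ minimize $d_\diamond(e^{i\widehat H},\widehat U)$ subject to $\|\widehat H\|_\op\le1/20$. With probability at least $0.6$, both $\|H\|_\op\le1/20$ and $d_\diamond(e^{iH},e^{i\widehat H})\le2\e$. On this event, Fact~\ref{fact:diamond} gives $\theta\in[-\pi,\pi]$ with $\|e^{iH}-e^{i(\widehat H+\theta I)}\|_\op\le2\e$. It follows that $|e^{i\theta}-1|\le1/5$, and so $\|\widehat H+\theta I\|_\op\le0.4$.

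If $\|A\|_\op,\|B\|_\op\le0.4$, the exponential series gives
\[
\|e^{iA}-e^{iB}-i(A-B)\|_\op\le(e^{0.4}-1)\|A-B\|_\op\le\tfrac12\|A-B\|_\op .
\]
Thus $\|H-\widehat H-\theta I\|_\op\le4\e$. Consequently the traceless parts of $G$ and $(V-\widehat H)/\sqrt t$ are within Euclidean distance $4\e\sqrt{d/t}=4d/C_1$.

Let $D=d^2-1$. A ball of radius $\rho\sqrt D$ in $\mathbb R^D$ has standard Gaussian measure at most $(\sqrt e\rho)^D$. If $G$ were independent of $(Y,V)$, the two traceless parts would therefore be this close with probability at most $(8/C_1)^D$. Data processing for relative entropy yields $I(G;Y,V)\ge0.6\,D\log(C_1/8)-\log2$, which is at least $2d^2$ for large $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The core of the argument is the following inequality.

\begin{proposition}[Entropy bound]\label{prop:entropy}
Let $\cH$ be a Hilbert space and let $\psi\in L^2(\bbH;\cH)$ be a unit vector of positive bandwidth $K$. Assume that $p=|\psi|^2$ has a finite second moment. Then for all $t>0$,
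\begin{equation}
\cI(p,t)\lesssim d^2\gamma^{15/14},\qquad\text{where }\ \gamma=\frac{K\sqrt t}{d^{3/2}}.
\end{equation}
\end{proposition}

In our application, $\gamma$ is roughly the fraction of the optimal query budget that an experiment spends. A bound of $d^2\gamma$ would only reproduce the known $\Omega(d^2/\e)$. What matters is that the exponent exceeds $1$, so that a small fraction of the budget buys a disproportionately small fraction of the information.

The proof is in Appendix~\ref{sec:proof} and has four steps.
\begin{enumerate}
\item We reduce to bounding the Fisher information of a smoothed density $q$. We also arrange that several Fourier multipliers of its amplitude are bounded pointwise, not only in $L^2$.
\item We introduce the score $S=\nabla\log q$ and a matrix-valued Laplacian $M$ of $\log q$. For a suitable amount of smoothing, both vary slowly and the matrix divergence of $M$ is small.
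\item We deduce that multiplying the amplitude by $M$ creates almost no negative frequencies. A certain resolvent expectation $\Phi$ is then nearly a positive quadratic form in $M$. This is where $\xi\succeq0$ is essential.
\item A resolvent identity bounds $\Phi$ by quantities that $\Phi$ itself controls. Hence $\Phi$ is small, and a second use of the identity shows that the Fisher information is small.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the random choice of the list so that the success probability under the hard distribution is at least $2/3$. Proposition~\ref{prop:entropy} applied to $\chi$ gives $I(G;V)\lesssim d^2\e^{15/14}$, which is at most $d^2$ if $\e_0$ is small. By Lemma~\ref{lem:fano} and the chain rule,
\begin{equation}\label{eq:need}
I(G;Y\mid V)\ge d^2.
\end{equation}

Put $k=xd^2/\e$, so that $k\ge d^2$. Call an experiment \textit{short} if its length is at most $k$, and \textit{long} otherwise. Greedily pack the short experiments into at most $n/k+1$ batches, each of total length at most $2k$. There are at most $n/k$ long experiments. Let $Y_1,Y_2,\dots$ be the outcomes of the batches and of the long experiments. The pair $(G,V)$ determines $H$, so these outcomes are conditionally independent given $(G,V)$. Hence
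\begin{equation}\label{eq:subadd}
I(G;Y\mid V)\le\sum_jI(G;Y_j\mid V).
\end{equation}

A long experiment has readout at most $x^{15/14}d^2$. By Holevo's bound, applied for each value of $V$, its term is at most $x^{15/14}d^2\log2$.

For a batch, Lemmas~\ref{lem:frequency} and~\ref{lem:prior} show that the posterior density of $H$ given $Y_j=y$ is $|\psi_y|^2$, where $\psi_y(H)\propto\chi(H)a_y(e^{iH})$. Fourier supports add under multiplication, so $\psi_y$ has positive bandwidth $2k+O(d^2)\lesssim k$. The second moment is finite because $a_y$ is bounded. Since $G$ is independent of $(H,Y_j)$, Proposition~\ref{prop:entropy} gives
\[
I(G;Y_j\mid V)\le I(G;Y_j,V)=I(G;V\mid Y_j)=\bbE_y\,\cI(|\psi_y|^2,t)\lesssim x^{15/14}d^2.
\]

Thus every term in \eqref{eq:subadd} is at most $C_2x^{15/14}d^2$, for a universal $C_2\ge1$. Define $x_0$ by $C_2x_0^{15/14}=1/2$, and require $\e_0\le x_0$. If $x\le x_0$, then \eqref{eq:need} gives
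\[
1\le\Big(\frac{2n}k+1\Big)C_2x^{15/14}\le\frac{2n}kC_2x^{15/14}+\frac12,
\qquad\text{so}\qquad
n\ge\frac{x^{-1/14}}{4C_2}\cdot\frac{d^2}\e .
\]
If $x>x_0$, it suffices to show that $n>x_0d^2/\e$. Otherwise, the whole protocol forms a single batch for the parameter $x_0$. Then $I(G;Y\mid V)\le d^2/2$, contradicting \eqref{eq:need}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For part 1, take $x=(c/(2A))^{14}$, which is at least $\e$ if $c'$ is small. The conclusion of Theorem~\ref{thm:main} fails, so some experiment exceeds both thresholds. For part 2, put $A=n\e/d^2$. There is nothing to prove if $A>R$. Otherwise take $x=\max\{A/R,\e\}$, which gives $A^{15}\ge c^{14}R$ or $A\ge c\,\e^{-1/14}$. For part 3, take $x=\max\{(m/d^2)^{14/15},\e\}$.
\end{proof}

\subsection{Optimality of the readout bound}

An $\e$-accurate estimate takes about $d^2\log(1/\e)$ bits to write down. The logarithm can be removed from the readout by combining a geometric accuracy schedule, as in~\cite{HKOT}, with Witsenhausen's graph-coloring method for coding with side information~\cite{Witsenhausen}.

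\begin{proposition}\label{prop:upper}
For $d\ge2$ and $\e\in(0,1)$, there is a non-adaptive protocol with error $\e$ that makes $O(d^2/\e)$ queries, all in parallel, and in which every experiment has readout $O(d^2)$.
\end{proposition}
\begin{proof}
Let $\ell=\lceil\log_2(2/\e)\rceil$ and $\delta_j=2^{1-j}$. For $1\le j\le\ell$, let $\mathcal N_j$ be a maximal $(\delta_j/2)$-separated set of unitary channels. By Fact~\ref{fact:diamond}, the members of $\mathcal N_j$ within distance $6\delta_j$ of a given $W$ can be written as $We^{iH}$ with $\|H\|_\op\le3\pi\delta_j$. These matrices $H$ are $(\delta_j/4)$-separated in operator norm, so by comparing volumes there are at most $(1+24\pi)^{d^2}$ of them. We can therefore color $\mathcal N_j$ with $2^{O(d^2)}$ colors so that distinct members within distance $6\delta_j$ get different colors.

By \cite[Theorem 1.1]{HLY}, error $\delta$ is achievable with $O(d^2/\delta)$ parallel queries. Repeating $O(\log(1/\eta))$ times in parallel reduces the failure probability to $\eta$, at the price of a constant factor in the error \cite[Proposition 2.4]{HKOT}. Experiment $j$ estimates $U$ in this way, to error $\delta_j/2$ and with failure probability $2^{j-\ell}/6$. It rounds the estimate to a nearest $W_j\in\mathcal N_j$ and reports only the color of $W_j$. The total length is $\sum_jO(d^22^j(\ell-j+1))=O(d^2/\e)$.

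With probability at least $2/3$, we have $d_\diamond(U,W_j)\le\delta_j$ for all $j$. This also holds for $W_0=I$. In that case $W_j$ is the only member of $\mathcal N_j$ that has the reported color and lies within $3\delta_j$ of $W_{j-1}$. The post-processing recovers $W_1,\dots,W_\ell$ in turn and returns $W_\ell$.
\end{proof}

\section{Discussion}

At high accuracy and with forward queries, optimal unitary tomography needs either feedback between experiments or one experiment that spends a constant fraction of all the queries. This holds for every circuit shape within an experiment, including the intermediate shapes that Scully and Zhou propose to study~\cite{SZ}. They also ask why parallel and sequential strategies differ polynomially in metrology~\cite{Yuan} but not in tomography. Our result points to one difference between the settings. Cram\'er--Rao bounds are attained by repeating an experiment many times, and part 2 of Corollary~\ref{cor:main} shows that parallel tomography also loses a polynomial factor when it is divided into many non-adaptive repetitions at small $\e$.

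We have determined when optimal query complexity is possible, but not the full tradeoff. Our exponents are not optimized, and the bound of~\cite{ZWYZ} is stronger for readouts below $d^{11/13}$. An experiment that learns a square block of $H$ suggests that the correct exponent in Proposition~\ref{prop:entropy} is $4/3$. This would give an overhead of $R^{1/4}$ for $R\le d^2$ repetitions at high precision, but we have not proved it. Finally, Proposition~\ref{prop:upper} limits the readout and not the internal workspace. Whether the factor $\log(1/\e)$ in the memory upper bound is necessary remains open.

\appendix

\section{Proof of Proposition~\ref{prop:entropy}}\label{sec:proof}

\subsection{Preliminaries for the entropy bound}

\begin{notation}[Matrix derivatives]
For a function $f$ on $\bbH$, the matrix $\nabla f$ is defined by requiring that the derivative in each direction $\Delta\in\bbH$ equal $\tr(\Delta\nabla f)$. Its entries are $\partial_{jk}f$. The operators $\partial_{jk}$ commute and satisfy
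\[
\overline{\partial_{jk}f}=\partial_{kj}\overline f,\qquad
\partial_{jk}e^{i\tr(\xi H)}=i\xi_{jk}e^{i\tr(\xi H)}.
\]
For matrix-valued functions $A,X$, we let $\nabla X$ be the array of all $\partial_{jk}X_{lm}$, and define
\[
(\cD X)_{jl}=\sum_k\partial_{jk}X_{kl},\qquad
\Gamma(A,X)_{jl}=\sum_{k,m}A_{km}\,\partial_{jk}X_{ml}.
\]
The entries of $A$ may lie in a Hilbert space.
\end{notation}

\begin{notation}[Fields and weighted norms]
A density $q$ is \textit{regular} if it is smooth and positive and each $|\nabla^nq|/q$ is bounded. A \textit{field} is a smooth matrix-valued function on $\bbH$ that is bounded together with each of its derivatives. We write
\[
\langle X,Y\rangle_q=\int q\tr(X^\dagger Y),\qquad\|X\|_r=\Big(\int q\,|X|^r\Big)^{1/r}.
\]
In every integration by parts below, the product being differentiated is integrable together with its gradient, so there are no boundary terms.
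\end{notation}

\begin{lemma}[Calculus for $\cD$]\label{lem:calculus}
Let $q$ be regular, $S=\nabla\log q$, and let $X,Y$ be fields.
\begin{enumerate}
\item For smooth $A$, we have $\cD(AX)=(\cD A)X+\Gamma(A,X)$ and $|\Gamma(A,X)|\le|A||\nabla X|$. Also $\Gamma(I,X)=\cD X$. If $A$ and $X$ are Hermitian, then $\tr\Gamma(A,X)=\overline{\tr(A\,\cD X)}$.
\item $\cD$ is skew-symmetric with respect to Lebesgue measure, and $\langle Y,\cD X\rangle_q=-\langle\cD Y+SY,X\rangle_q$.
\item $|\langle Y,\cD^2X\rangle_q|\le\big(\|\nabla Y\|_2+\|S\|_4\|Y\|_4\big)\|\nabla X\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The first formula is the product rule, and the bound is Cauchy--Schwarz in $(k,m)$. For Hermitian $A,X$, the conjugate of $\sum A_{km}\partial_{jk}X_{mj}$ is $\sum A_{mk}\partial_{kj}X_{jm}$.

2. Integrate by parts, using $\partial_{jk}\overline{Y_{jl}}=\overline{\partial_{kj}Y_{jl}}$ and $\cD(qY)=q(\cD Y+SY)$.

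3. This time we move the \textit{inner} derivative:
\[
\langle Y,\cD^2X\rangle_q=\sum_{j,k,l,m}\int q\,\overline{Y_{kl}}\,\partial_{kj}\partial_{jm}X_{ml}
=-\sum_{j,k,l,m}\int\partial_{jm}\big(q\overline{Y_{kl}}\big)\,\partial_{kj}X_{ml}.
\]
Each index occurs exactly once in each factor. By Cauchy--Schwarz the integrand is at most $q(|\nabla Y|+|S||Y|)|\nabla X|$ in modulus, and H\"older's inequality finishes the proof.
\end{proof}

\begin{notation}[Multipliers]
Let $\psi\in L^2(\bbH;\cH)$ have positive bandwidth $K$. For a bounded function $f$ on $\Sigma_K$ with values in a Hilbert space, $\psi[f]$ is the function with Fourier transform $f(\xi)\otimes\hat\psi(\xi)$. If $f$ is matrix-valued, then $\psi[f](H)$ is a matrix with entries in $\cH$. For $\mu>0$, put $g_\mu(\xi)=\xi(\xi+\mu)^{-1}$. Summing over eigenvalues shows that on $\Sigma_K$, for $u\ge0$,
\begin{equation}\label{eq:symbols}
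|\xi|\le K,\qquad|g_\mu(\xi)|^2\le K/\mu,\qquad|I-e^{-u\xi}|^2\le uK.
\end{equation}
\end{notation}

\begin{lemma}[Resolvent identity]\label{lem:identity}
Let $\psi\in L^2(\bbH;\cH)$ have positive bandwidth, and let $q=|\psi|^2$ and $\mu>0$. Using inner products in $\cH$ that are conjugate-linear in the first slot, define pointwise
\[
B_{jk}=\langle\psi,\psi[g_\mu]_{jk}\rangle,\qquad
T_{jklm}=\langle\psi[g_\mu]_{kj},\psi[g_\mu]_{lm}\rangle,\qquad
(\operatorname{div}T)_{jm}=\sum_{k,l}\partial_{kl}T_{jklm}.
\]
Then $|B|\le|\psi|\,|\psi[g_\mu]|$, $|T|\le|\psi[g_\mu]|^2$, and
\begin{equation}\label{eq:identity}
\nabla q=\cD B+(\cD B)^\dagger-\operatorname{div}T+i\mu(B-B^\dagger).
\end{equation}
\end{lemma}
\begin{proof}
The two bounds are Cauchy--Schwarz. Since $\hat\psi$ is integrable and compactly supported, each term of \eqref{eq:identity} is an integral of $\langle\hat\psi(\xi'),\hat\psi(\xi)\rangle e^{i\tr((\xi-\xi')H)}$ against a matrix function of $(\xi,\xi')$. Write $\zeta=\xi-\xi'$, $g=g_\mu(\xi)$ and $g'=g_\mu(\xi')$. After division by $i$, the claim becomes
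\[
\zeta=\zeta g+g'\zeta-g'\zeta g+\mu(g-g').
\]
This holds because $(I-g')\zeta(I-g)=\mu^2(\xi'+\mu)^{-1}(\xi-\xi')(\xi+\mu)^{-1}=\mu(g-g')$.
\end{proof}

Plancherel's theorem turns \eqref{eq:symbols} into $L^2$ bounds, but we will need pointwise bounds. We obtain them by a version of Rubio de Francia's iteration~\cite{RdF}.

\begin{lemma}[Pointwise bounds]\label{lem:pointwise}
Let $\psi$ be an $L^2$ unit vector of positive bandwidth $K$, and let $\mu>0$. There is a probability density $\tilde p\ge\frac12|\psi|^2$ with the following properties. For every $t\ge0$, we have $\tilde p_t=|\phi_t|^2$ for a Hilbert-space-valued $\phi_t$ of positive bandwidth $K$. At every point,
\begin{equation}\label{eq:pointwise}
|\phi_t[g_1]|^2\lesssim K\tilde p_t,\qquad
|\phi_t[g_\mu]|^2+\int_0^\infty\big|\phi_t[I-e^{-u\xi}]\big|^2\,\tfrac\mu2e^{-\mu u/2}\,\mathrm du\lesssim\frac K\mu\,\tilde p_t .
\end{equation}
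Moreover $|\nabla^n\tilde p_t|\le(6K)^n\tilde p_t$ for all $n$, so $\tilde p_t$ is regular.
\end{lemma}
\begin{proof}
Define
\[
\Theta(\xi)=\frac12\left(\frac\xi K\ \oplus\ \frac{g_1(\xi)}{\sqrt K}\ \oplus\ \sqrt{\frac\mu K}\,g_\mu(\xi)\ \oplus\ \sqrt{\frac\mu{2K}}\,\big(I-e^{-u\xi}\big)_{u\ge0}\right),
\]
where the last summand is regarded as a matrix-valued element of $L^2(\frac\mu2e^{-\mu u/2}\mathrm du)$. By \eqref{eq:symbols}, $|\Theta|\le1$ on $\Sigma_K$. Hence
\[
\bigoplus_{n\ge0}2^{-n/2}\,\psi[\Theta^{\otimes n}]
\]
has squared $L^2$ norm between $1$ and $2$. Let $\phi_0$ be its normalization, and let $\tilde p=|\phi_0|^2$. The term $n=0$ gives $\tilde p\ge\frac12|\psi|^2$. Shifting the summation index gives, at every point,
\[
|\phi_0[\Theta^{\otimes n}]|^2\le2^n|\phi_0|^2.
\]

For $t>0$, let $\phi_t(H)$ be the random vector $\phi_0(H-\sqrt t\,G)$, viewed as an element of the $L^2$ space of $G$. Then $|\phi_t|^2=\tilde p_t$ and the Fourier support is unchanged. Multipliers commute with translations, so the last inequality holds for $\phi_t$ as well. Its case $n=1$ is \eqref{eq:pointwise}. The first summand of $\Theta$ gives $|\nabla^n\phi_t|\le(3K)^n|\phi_t|$, and the Leibniz rule gives the bound on $\nabla^n\tilde p_t$. Finally, $|\nabla\tilde p_t|\le6K\tilde p_t$ forces $\tilde p_t$ to be positive everywhere.
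\end{proof}

\begin{fact}[Heat flow]\label{fact:heat}
Let $H$ have a regular density $p$, let $X$ be a field, and put $V=H+\sqrt t\,G$ and $X_t(V)=\bbE[X(H)\mid V]$. Then $p_tX_t$ is the Gaussian convolution of $pX$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:kernel}
\frac{\partial_{jk}(p_tX_t)}{p_t}(V)=-\frac1{\sqrt t}\,\bbE\big[G_{jk}X(H)\mid V\big].
\end{equation}
Both $p_t$ and $p_tX_t$ solve the heat equation $\partial_tf=\frac12\Delta f$, so integration by parts gives
\begin{equation}\label{eq:dissipation}
\frac{\mathrm d}{\mathrm dt}\int p_t|X_t|^2=-\int p_t|\nabla X_t|^2.
\end{equation}
These formulas hold entry by entry, and so apply to arrays of any shape.
\end{fact}

\subsection{Proof of the entropy bound}

We follow the four steps listed in Section~\ref{sec:main}.

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
\underline{Step 1:} The density $p$ is bounded and has a finite second moment, so every $h(p_t)$ is finite. Plancherel's theorem gives $J(p)\le4\int|\nabla\psi|^2\le4K^2$. The score of $p_t$ is a conditional expectation of the score of $p$, and also of $-G/\sqrt t$. Therefore
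\begin{equation}\label{eq:easyJ}
J(p_t)\le\min\{4K^2,\ d^2/t\}.
\end{equation}
By Fact~\ref{fact:gauss}, $h(p_t)\to h(p)$ as $t\to0$. Since $\gamma$ is proportional to $\sqrt t$, summing over dyadic times reduces the proposition to showing that $h(p_{4t})-h(p_{2t})\lesssim d^2\gamma^{15/14}$ for every $t$.

Rescaling $H$ preserves $K\sqrt t$, so we may assume $t=d$. From now on, we fix
\[
\gamma=K/d,\qquad\mu=\gamma^{1/14},
\]
and we must prove
\begin{equation}\label{eq:dyadic}
h(p_{4d})-h(p_{2d})\lesssim dK\mu.
\end{equation}
The left side is at most $dJ(p_{2d})$. Thus \eqref{eq:easyJ} settles the cases $K\ge d$ and $K\le\mu$, and we may assume $\mu<K<d$. Then $\gamma^{13/14}>1/d$, and in particular
\begin{equation}\label{eq:range}
d^{-2}\le\gamma<1,\qquad\sqrt\gamma\le K,\qquad dK\mu\ge1.
\end{equation}

Let $\tilde p$ be given by Lemma~\ref{lem:pointwise}. It is a mixture of two densities, one of which is $p$ and has weight at least $1/2$. Revealing the component raises a mutual information by at most $\log2$. Hence, for every $t\in[d,2d]$,
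\[
h(p_{4d})-h(p_{2d})\le\cI(p_t,3d)\le2\,\cI(\tilde p_t,3d)+2\log2\le3dJ(\tilde p_t)+2\log2 .
\]
By \eqref{eq:range}, it is enough to find one $t\in[d,2d]$ with
\begin{equation}\label{eq:goal}
J(\tilde p_t)\lesssim K\mu.
\end{equation}

\underline{Step 2:} Define the Hermitian fields
\[
S_t=\nabla\log\tilde p_t,\qquad M_t=\cD S_t,\qquad Z_t=\frac{\cD\nabla\tilde p_t}{\tilde p_t}=M_t+S_t^2.
\]
Their norms are taken with the weight $\tilde p_t$.

We first bound their sizes. Apply Lemma~\ref{lem:identity} to $\phi_0$, with $1$ in place of $\mu$, and put $b_0=B/\tilde p$ and $\tau=T/\tilde p$. By \eqref{eq:pointwise}, $|b_0|\lesssim\sqrt K$ and $|\tau|\lesssim K$ everywhere. Convolving \eqref{eq:identity} with the Gaussian kernel and using \eqref{eq:kernel} gives
\[
S_t(V)=\bbE\Big[-\tfrac1{\sqrt t}\big(Gb_0+b_0^\dagger G-\tau(G)\big)+i(b_0-b_0^\dagger)\ \Big|\ V\Big],\qquad
\tau(G)_{jm}=\sum_{k,l}\tau_{jklm}G_{kl}.
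\]
Here $b_0$ and $\tau$ are evaluated at $H\sim\tilde p$. Given $H$, the matrix $\tau(G)$ is a centered Gaussian vector with $\bbE|\tau(G)|^2=|\tau|^2$. By Jensen's inequality and Fact~\ref{fact:gauss}, for $t\in[d/2,2d]$ and $1\le r\le16$,
\[
\|S_t\|_r\lesssim\sqrt K+K/\sqrt d\lesssim\sqrt K.
\]
Write $V_t=V_{t/2}+\sqrt{t/2}\,G'$, with $G'$ independent of $V_{t/2}\sim\tilde p_{t/2}$. Two more uses of \eqref{eq:kernel} give
\[
S_t=-\frac{\bbE[G\mid V_t]}{\sqrt t},\qquad
Z_t=-\frac{\bbE[G'S_{t/2}(V_{t/2})\mid V_t]}{\sqrt{t/2}}.
\]
For $t\in[d,2d]$, the second formula shows that $\|Z_t\|_{16}\lesssim\sqrt K$. Together, the two formulas show that
\[
\Lambda_t=1+\|S_t\|_\op+\|Z_t\|_\op
\quad\text{satisfies}\quad
\|\Lambda_t\|_r\lesssim1+r/d\quad\text{for all }r\ge1.
\]

Next we choose the time by an averaging argument, of a kind used in stochastic localization~\cite{Eldan}. Both $S_t$ and $Z_t$ have the form $X_t$ of Fact~\ref{fact:heat}, because derivatives commute with convolution. By \eqref{eq:dissipation},
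\[
\int_d^{2d}\big(\|\nabla S_t\|_2^2+\|\nabla Z_t\|_2^2\big)\,\mathrm dt\le\|S_d\|_2^2+\|Z_d\|_2^2\lesssim K.
\]
Fix $t\in[d,2d]$ at which the integrand is $\lesssim K/d=\gamma$. We drop the subscript $t$, and write $q=\tilde p_t=|\phi|^2$ and $J=J(q)=\|S\|_2^2$.

Markov's inequality with $r=d$ shows that $\Lambda$ exceeds a universal constant with probability at most $e^{-d}$. By Lemma~\ref{lem:pointwise} and $K<d$, the functions $\Lambda$, $|\nabla S|$ and $|\nabla Z|$ are at most $d^{O(1)}$ everywhere. Using $\gamma\ge d^{-2}$, we get
\[
\int q\,\Lambda^4\big(|\nabla S|+|\nabla Z|\big)^2\lesssim\gamma+d^{O(1)}e^{-d}\lesssim\gamma.
\]
Since $M=Z-S^2$, we have $|M|\le|Z|+\Lambda|S|$ and $|SM|\le\Lambda|M|$. Likewise, $|\nabla M|$ and $|\nabla(SM)|$ are at most $3\Lambda^2(|\nabla S|+|\nabla Z|)$. Therefore
\begin{equation}\label{eq:slow}
\|S\|_4,\ \|M\|_4,\ \|SM\|_4\lesssim\sqrt K,\qquad
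\|\nabla S\|_2,\ \|\nabla M\|_2,\ \|\nabla(SM)\|_2\lesssim\sqrt\gamma=\mu^7.
\end{equation}

Finally, part 2 of Lemma~\ref{lem:calculus} and the relation $\cD M=\cD^2S$ give
\[
\|\cD M\|_2^2=-\langle M,\cD^2M\rangle_q-\langle SM,\cD^2S\rangle_q.
\]
By part 3 of that lemma and \eqref{eq:slow}, each term is $\lesssim(\sqrt\gamma+K)\sqrt\gamma$ in modulus. With \eqref{eq:range}, this proves
\begin{equation}\label{eq:DM}
\|\cD M\|_2\lesssim\sqrt K\,\mu^{7/2}.
\end{equation}

\underline{Step 3:} Now let $B$ and $T$ be those of Lemma~\ref{lem:identity} for $\phi$ and $\mu$. Put
\[
b=B/q,\qquad b^\circ=(I-b)/\mu,\qquad\Phi=\int q\tr(Mb^\circ M).
\]
Note that $q\,b^\circ_{jk}=\langle\phi,\phi[(\xi+\mu)^{-1}]_{jk}\rangle$. The goal of this step is
\begin{equation}\label{eq:positive}
\frac1K|\langle b,M\rangle_q|^2+\mu\|b^\circ M\|_2^2+\mu\|Mb^\circ\|_2^2\ \lesssim\ |\Phi|+K\mu^4.
\end{equation}

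We work in the Lebesgue $L^2$ space of matrix functions whose entries lie in the target space of $\phi$. Its norm and inner product are written without subscripts. On this space, $L=-i\cD$ is self-adjoint, since it multiplies the Fourier transform on the left by $\xi$. Let $P$ be its spectral projection onto $[-\mu/2,\infty)$, and let $P^\perp=1-P$.

Consider the path $F_u=\phi[e^{-u\xi}]\,M$ for $u\ge0$. Since $M$ is a field and $\xi\succeq0$ on the Fourier support of $\phi$, this path is bounded, continuously differentiable, and contained in the domain of $L$. It starts at $F_0=\phi M$. By part 1 of Lemma~\ref{lem:calculus},
\begin{equation}\label{eq:path}
\frac{\mathrm dF_u}{\mathrm du}+LF_u=\rho_u,\qquad
\rho_u=-i\phi\,\cD M+i\,\Gamma\big(\phi[I-e^{-u\xi}],M\big).
\end{equation}
By Cauchy--Schwarz in $u$, followed by \eqref{eq:pointwise}, \eqref{eq:slow} and \eqref{eq:DM},
\[
\beta:=\int_0^\infty e^{-\mu u/2}\|\rho_u\|\,\mathrm du
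\lesssim\frac1\mu\Big(\|\cD M\|_2+\sqrt{K/\mu}\,\|\nabla M\|_2\Big)\lesssim\sqrt K\,\mu^{5/2}.
\]
For $v\ge0$, the operator $e^{vL}P^\perp$ has norm at most $e^{-\mu v/2}$. Because the path is bounded, we can integrate \eqref{eq:path} backward from infinity:
\[
P^\perp F_u=-\int_u^\infty e^{(v-u)L}P^\perp\rho_v\,\mathrm dv,
\qquad\text{so}\qquad
\|P^\perp F_u\|\le e^{\mu u/2}\beta.
\]
Let $Q=\int_0^\infty e^{-\mu u}F_u\,\mathrm du=\phi[(\xi+\mu)^{-1}]M$ and $\rho=\int_0^\infty e^{-\mu u}\rho_u\,\mathrm du$. We have shown that
\begin{equation}\label{eq:resolve}
(L+\mu)Q=F_0+\rho,\qquad\|\rho\|\le\beta,\qquad\|P^\perp F_0\|\le\beta,\qquad\|P^\perp Q\|\le2\beta/\mu.
\end{equation}

The positive operator $N=(L+\mu)^{-1/2}P$ has norm at most $\sqrt{2/\mu}$. Put $\alpha=\|NF_0\|$. By \eqref{eq:resolve}, $PQ=N^2(F_0+\rho)$, and hence
\[
\Phi=\langle F_0,Q\rangle=\alpha^2+\langle NF_0,N\rho\rangle+\langle P^\perp F_0,P^\perp Q\rangle.
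\]
It follows that $|\Phi|\ge\alpha^2/2-3\beta^2/\mu$. Also $\|Q\|\le\sqrt{2/\mu}\,\alpha+4\beta/\mu$. Since $\beta^2/\mu\lesssim K\mu^4$,
\begin{equation}\label{eq:alpha}
\alpha^2+\mu\|Q\|^2\lesssim|\Phi|+K\mu^4.
\end{equation}

The function $\phi[g_\mu]$ has only positive semidefinite frequencies, so it lies in the range of $P$. On $\Sigma_K$ we have $\tr\big((\xi+\mu)g_\mu(\xi)^2\big)\le K$. Therefore
\[
|\langle b,M\rangle_q|=|\langle\phi[g_\mu],F_0\rangle|\le\big\|(L+\mu)^{1/2}\phi[g_\mu]\big\|\,\alpha\le\sqrt K\,\alpha.
\]
Pointwise Cauchy--Schwarz gives $\|b^\circ M\|_2\le\|Q\|$. With \eqref{eq:alpha}, this bounds the first two terms of \eqref{eq:positive}.

For the third term, repeat this step with the function $H\mapsto\phi(H^{\mathsf T})$. It has the same positive bandwidth and satisfies \eqref{eq:pointwise}. Under the substitution $H\mapsto H^{\mathsf T}$, the matrices $M$ and $b^\circ$ are transposed and $\cD M$ is complex conjugated. So $\Phi$, $\|\nabla M\|_2$ and $\|\cD M\|_2$ are unchanged, while $b^\circ M$ becomes $(Mb^\circ)^{\mathsf T}$. This proves \eqref{eq:positive}.

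\underline{Step 4:} By \eqref{eq:pointwise}, $|b|\lesssim\sqrt{K/\mu}$ and $|T|\lesssim qK/\mu$ everywhere. Multiply \eqref{eq:identity} by a field $W$, take the trace, and integrate by parts, using $\nabla q=\cD(qI)$. The result is
\begin{equation}\label{eq:tested}
\Big|\langle\cD(W^\dagger),I-b\rangle_q-\langle b,\cD W\rangle_q+i\mu\int q\tr\big(W(b-b^\dagger)\big)\Big|\lesssim\frac K\mu\|\nabla W\|_2 .
\end{equation}

First take $W=MS$, so that $W^\dagger=SM$. The right side of \eqref{eq:tested} is $\lesssim K\mu^6$. Part 1 of Lemma~\ref{lem:calculus} gives
\[
\cD(SM)=M^2+\Gamma(S,M),\qquad\cD(MS)=(\cD M)S+\Gamma(M,S).
\]
The main term is $\langle M^2,I-b\rangle_q=\mu\Phi$. By the same lemma, \eqref{eq:slow} and \eqref{eq:DM}, the other terms satisfy
\begin{align*}
|\langle\Gamma(S,M),I\rangle_q|&\le\|S\|_2\|\cD M\|_2\lesssim K\mu^{7/2},\\
|\langle\Gamma(S,M),b\rangle_q|&\lesssim\sqrt{K/\mu}\,\|S\|_2\|\nabla M\|_2\lesssim K\mu^{13/2},\\
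|\langle b,\cD(MS)\rangle_q|&\lesssim\sqrt{K/\mu}\,\big(\|\Lambda\|_2\|\cD M\|_2+\|M\|_2\|\nabla S\|_2\big)\lesssim K\mu^3.
\end{align*}
Since $b-b^\dagger=\mu\big((b^\circ)^\dagger-b^\circ\big)$, the remaining term has modulus at most
\[
\mu^2\sqrt J\,\big(\|b^\circ M\|_2+\|Mb^\circ\|_2\big).
\]
Divide by $\mu$ and insert \eqref{eq:positive}. We obtain
\[
|\Phi|\lesssim\sqrt{\mu J}\,\sqrt{|\Phi|+K\mu^4}+K\mu^2,
\qquad\text{and hence}\qquad
|\Phi|\lesssim\mu J+K\mu^2.
\]
Returning to \eqref{eq:positive}, this gives
\begin{equation}\label{eq:bM}
|\langle b,M\rangle_q|\lesssim\sqrt{K\mu J}+K\mu.
\end{equation}

Now take $W=S$ in \eqref{eq:tested}. Part 2 of Lemma~\ref{lem:calculus} gives $\langle M,I\rangle_q=-J$. Together with \eqref{eq:slow} and \eqref{eq:bM}, we find
\[
J\lesssim|\langle b,M\rangle_q|+\mu\sqrt{K/\mu}\,\sqrt J+K\mu^6\lesssim\sqrt{K\mu J}+K\mu.
\]
As $J$ is finite, it follows that $J\lesssim K\mu$. This is \eqref{eq:goal}, which implies \eqref{eq:dyadic} and the proposition.
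\end{proof}

\end{document}
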